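# Signalling and Control with One Information State: A Dichotomy for Almost All Steady-State LQG Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic control, the posterior distribution of the state, or information state, is all that a controller needs to remember. We ask whether this remains true when the controller also signals a message, that is, whether randomized functions of the current information state can approach the control-coding capacity. For finite alphabets the answer is yes for almost every transition kernel, although there are binary-input systems in which such strategies retain an arbitrarily small fraction of the capacity. Our main result concerns steady-state linear-quadratic-Gaussian (LQG) systems. For almost every system with fewer outputs than states, the answer is yes at every horizon and cost, so the second Kalman filter of the known optimal strategies can be removed. For almost every system with at least as many outputs as states, the answer is no at all costs slightly above the minimum. This holds even for nonlinear time-varying strategies that also know the whole message, and for these we find the loss to leading order in the excess cost.

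## I. Introduction, Main Results, Literature

This paper studies what a controller must remember in order to control a partially observable stochastic system and signal through it at the same time. Without signalling, the information state is a sufficient statistic [2]. Charalambous and Louka [1, Theorem II.2(c)] state that, together with independent randomization, it also suffices for signalling. Yet their solution of the LQG problem uses two Kalman filters:

(1) the controller's estimate of the state, which determines the information state, and

(2) the decoder's estimate of the controller's estimate.

The second is in general not a function of the first. Our first aim is to decide when it is needed, and our second is to measure the rate lost without it.

### A. Problem Formulations and Main Results

*1) Nonlinear Partially Observable Stochastic System (N-POSS).* Let

$$X_{t+1}=f(X_t,A_t,W_t),\qquad Y_t=h(X_t,A_t,W_t),$$

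where $X_1,W_1,W_2,\dots$ are independent. A *strategy* is a sequence of Borel maps $A_t=\mu_t(U,Y^{t-1})$, where the random element $U$ is independent of $(X_1,W^n)$. Every family of kernels $P_t(da_t|a^{t-1},y^{t-1})$ has such a realization. The Markov chain $U\leftrightarrow(A^t,Y^{t-1})\leftrightarrow Y_t$ gives

$$I(A^n\to Y^n)\triangleq\sum_{t=1}^n I(A^t;Y_t|Y^{t-1})=I(U;Y^n).\tag{I.1}$$

Let $C_{FB,n}$ be the supremum of (I.1) subject to a cost constraint $\mathbb E\,c_n\le n\kappa$. Under information stability, $\lim C_{FB,n}/n$ is the control-coding capacity [1].

The information state is $\xi_t\triangleq\mathbf P_{X_t|A^{t-1},Y^{t-1}}$. We call a strategy

- *separated* if $A_t=\mu_t(\xi_t,U_t)$ with $U_1,\dots,U_n$ independent, as in [1];
- *weakly separated* if $A_t=\mu_t(\xi_t,U)$.

The corresponding suprema satisfy $C_n^{sep}\le C_n^{ws}\le C_{FB,n}$. Since $U$ may be the message, Fano's inequality shows that $\limsup C_n^{ws}/n$ bounds the rate of all reliable codes that use feedback only through $\xi_t$.

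*Main Results of N-POSS.*

*1.1) Theorem II.1(a).* For finite alphabets, $C_n^{sep}=C_{FB,n}$ for almost every transition kernel.

*1.2) Theorem II.1(b).* There are finite binary-input systems with capacity arbitrarily close to one bit per step, for which weakly separated strategies have rate arbitrarily close to zero.

*2) Linear-Quadratic-Gaussian System (LQG-POSS).* Let

$$X_{t+1}=FX_t+BA_t+W_t^x,\qquad Y_t=CX_t+DA_t+W_t^y,$$

where $X_t,A_t,Y_t$ have dimensions $n_x,n_a,n_y$. The noise $(W_t^x,W_t^y)$ is i.i.d. centered Gaussian, with covariance $K_W\succ0$ and blocks $K_{xx},K_{xy},K_{yy}$. The cost weights are $Q,R\succ0$. The pair $(F,B)$ is stabilizable and $(F,C)$ is detectable. These parameters form an open set $\Theta$, and "almost every system" refers to Lebesgue measure on $\Theta$.

Let $\Sigma$ and $P$ be the stabilizing solutions of the algebraic Riccati equations

$$\begin{aligned}
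\Sigma&=F\Sigma F^T+K_{xx}-MK_IM^T,&K_I&=C\Sigma C^T+K_{yy},&M&=(F\Sigma C^T+K_{xy})K_I^{-1},\\
P&=F^TPF+Q-L^T\Psi L,&\Psi&=R+B^TPB,&L&=\Psi^{-1}B^TPF.
\end{aligned}$$

We work in *steady state*, meaning that $X_1\sim\mathcal N(0,\Sigma)$ and

$$c_n=\sum_{t=1}^n\big(X_t^TQX_t+A_t^TRA_t\big)+X_{n+1}^TPX_{n+1}.$$

We write $\kappa=\kappa_{n,min}+\rho$, where $\kappa_{n,min}$ is the least average cost and $\rho\ge0$ is the *excess cost*. The optimal LQG compensator has state matrix

$$F_c\triangleq F-BL-M(C-DL).$$

The *loss* $\Delta(\rho)$ denotes any limit point of $(C_{FB,n}-C_n^{ws})/n$ as $n\to\infty$. Our estimates are uniform over the limit points. Rates are in nats unless stated otherwise.

*Main Results of LQG-POSS.* The answer depends on whether the input can move the estimate in a direction that the innovations do not disturb.

*2.1) Theorem III.1.* If $\operatorname{range}B\not\subseteq\operatorname{range}M$ and $M$ is injective, then $C_n^{sep}=C_{FB,n}$ for all $n$ and $\rho$.

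*2.2) Theorems IV.1 and IV.2.* If $\operatorname{range}B\subseteq\operatorname{range}M$, then under explicit nondegeneracy conditions we find the leading term of $\Delta(\rho)$ as $\rho\downarrow0$. For an unstable compensator it is a positive multiple of $\rho^{1/2}$. For a stable compensator it is a positive water-filling expression, of order $\rho^{5/3}$ when the peaks of an associated frequency response are quadratic.

*2.3) Theorem IV.3.* Consequently, for almost every system, the information state suffices at all costs if and only if $n_y<n_x$.

### B. Relations to Past Literature

Results 1.2) and 2.2) show that [1, Theorem II.2(c)] does not hold in general, while 1.1) and 2.1) prove it for large classes. The LQG formulas of [1] use both filters and are not affected.

Charalambous, Louka and Stavrou [3] later showed that $\xi_t$ *together with* the decoder's posterior on $\xi_t$ is sufficient. For Gaussian channels this structure appears in [4]. Rips and Sabag [5] bounded the LQG capacity by a convex program, and Jahangiri and Talebi [6] proved that bound tight. Both use two filters. The second statistic is redundant when the decoder can compute the encoder's state; see [7] and [5, Remark 2]. To our knowledge, its necessity against all nonlinear strategies has not been studied.

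Several of our tools are borrowed. The reduction to Gaussian inputs is due to Cover and Pombra [8], and Lemma IV.1 adapts Kim's spectral formula [9]. Writing information into low-order digits is a device of Bismut [10] and of Sandell and Athans [11]. The feedback filter in Theorem IV.2 is of Schalkwijk–Kailath type, as developed in [12], [13]. That feedback does not help to first order at low power goes back to Dembo [14], and positive rates at vanishing excess cost were observed in [6]. The main new step is Lemma IV.2. Its proof uses the relative entropy of an adapted Gaussian shift, in the spirit of [15].

## II. Separated Strategies for Finite-Alphabet N-POSS

**Theorem II.1.** (Generic sufficiency and total loss)

*(a) Fix finite alphabets with $|\mathbb X|\ge2$, and fix the law of $X_1$. For almost every kernel $p(x',y|x,a)$, we have $C_n^{sep}=C_{FB,n}$ for all horizons and all feasible cost constraints.*

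*(b) For each $\ell\ge1$, with $k=2^\ell$, there is a finite time-invariant N-POSS with binary inputs and zero cost such that, in bits,*

$$\liminf_n\frac{C_{FB,n}}n\ge\frac{k}{k+\ell},\qquad\limsup_n\frac{C_n^{ws}}n\le\frac{\ell+1}{k+\ell}.$$

*Proof.* (a) For positive kernels, equality of the posteriors after two given distinct histories of the same length is a polynomial condition on $p$. It does not hold identically. Indeed, take distinct positive laws $p_{a,y}$ on $\mathbb X$ and put

$$p(x',y|x,a)=|\mathbb Y|^{-1}\big(\eta\,1\{x'=x\}+(1-\eta)p_{a,y}(x')\big).$$

Then $\xi_{t+1}=\eta\xi_t+(1-\eta)p_{A_t,Y_t}$. For small $\eta>0$, this determines $(A_t,Y_t)$ and then $\xi_t$, and so the whole history. Hence, outside a countable union of null sets, $\xi_t$ determines $(A^{t-1},Y^{t-1})$ for all $t$. Every family of input kernels then has a separated realization.

(b) The state contains a clock of period $k+\ell$ and is otherwise empty at the start of each period. Outputs are blank except as follows.

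- The first $k$ inputs of a period are stored as a word $a\in\mathbb F_2^k$. At step $k$, fresh uniform noise $W=(i,w_1,\dots,w_k)\in\{1,\dots,k\}\times(\mathbb F_2^k)^k$ is output. The stored word is replaced by $s=(s_1,\dots,s_k)$, where $s_i=w_i+a$ and $s_j=w_j$ for $j\ne i$.
- The last $\ell$ inputs are stored as an address $j\in\{1,\dots,k\}$. At the last step, $(j,s_j)$ is output and the storage is cleared.

The state is a function of past inputs and outputs, so $\xi_t$ is the point mass at $X_t$. Choosing $a$ uniformly and $j=i$ sends $k$ bits per period without error.

Under a weakly separated strategy, $j$ is a function of $(U,s)$. Given $U$ and everything preceding $W$, the pair $(i,s)$ is uniform, so $\mathbb P\{j=i\}=1/k$. The output $W$ is independent of $U$ and of earlier outputs, so it contributes nothing to (I.1). Since $s_j=w_j$ unless $j=i$, the other output contributes at most

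$$H(j,s_j|W)\le\ell+k\,\mathbb P\{j=i\}=\ell+1\ \text{bits}.\qquad\blacksquare$$

## III. Achieving the Capacity of LQG-POSS with One Kalman Filter

From now on, $H(\cdot)$ is differential entropy, $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|$ is the $L^2$ norm.

*Step #1. Normalization.* Let $\hat X_t$ be the mean of $\xi_t$, and define

$$E_t\triangleq K_I^{-1/2}(Y_t-C\hat X_t-DA_t),\qquad V_t\triangleq\Psi^{1/2}(A_t+L\hat X_t).$$

We replace $Y_t$ by $K_I^{-1/2}Y_t$ and set

$$F_0=F-BL,\quad B_0=B\Psi^{-1/2},\quad M_0=MK_I^{1/2},$$

$$C_0=K_I^{-1/2}(C-DL),\quad D_0=K_I^{-1/2}D\Psi^{-1/2}.$$

The matrix $F_0$ is stable.

**Lemma III.1.** (Equivalent system) *We have $\xi_t=\mathcal N(\hat X_t,\Sigma)$. The $E_t$ are i.i.d. $\mathcal N(0,I)$ and independent of $U$, and*

$$\hat X_{t+1}=F_0\hat X_t+B_0V_t+M_0E_t,\qquad Y_t=C_0\hat X_t+D_0V_t+E_t,\qquad\hat X_1=0.\tag{III.1}$$

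*A strategy amounts to choosing each $V_t$ as a function of $(U,E^{t-1})$. The cost constraint and the pay-off become*

$$\sum_{t=1}^n\|V_t\|^2\le n\rho,\qquad I(U;Y^n)=H(Y^n)-H(E^n).\tag{III.2}$$

*Proof.* The filtering statements are those of the Kalman filter with known inputs [16]. Completing squares gives

$$\mathbb E\,c_n=\operatorname{tr}P\Sigma+n\operatorname{tr}PK_{xx}+\sum_t\|\Psi^{1/2}(A_t+LX_t)\|^2.$$

The error $X_t-\hat X_t$ is $\mathcal N(0,\Sigma)$ and independent of $V_t$, which gives the constraint. Finally, given $U$, the sequences $Y^{t-1}$ and $E^{t-1}$ determine each other and determine $Y_t-E_t$. Hence $H(Y^n|U)=H(E^n)$. ∎

*Step #2. Storing the past in the estimate.* Let $C_n^\circ$ be the supremum of (I.1) over admissible strategies in which $V_t$ is a function of $(U,\hat X^t)$. Equivalently, $V_t$ is a function of $U$ and $(M_0E_s)_{s<t}$. Clearly $C_n^{ws}\le C_n^\circ$, and $C_n^\circ=C_{FB,n}$ if $M$ is injective.

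**Theorem III.1.** (One filter suffices) *If $\operatorname{range}B\not\subseteq\operatorname{range}M$, then $C_n^{sep}=C_n^{ws}=C_n^\circ$ for all $n$ and $\rho\ge0$. If $M$ is also injective, these equal $C_{FB,n}$.*

*Proof.* All the quantities vanish when $\rho=0$. Let $\rho>0$ and take a strategy admissible for $C_n^\circ$.

We first make it linear. Write $V^n=\mathbf LE^n+Z'$, with $Z'$ uncorrelated with $E^n$. The input $V_t$ is independent of $E_s$ for $s\ge t$, and of the components of earlier $E_s$ in $\ker M_0$. So $(\mathbf LE^n)_t$ is a linear function of $(M_0E_s)_{s<t}$.

Replace $Z'$ by an independent centered Gaussian vector with the same covariance. This preserves the covariance of $Y^n$, so it does not decrease $H(Y^n)$, and it does not increase the cost. Next multiply $V^n$ by a factor slightly below one. This makes the cost constraint strict and changes the Gaussian entropy arbitrarily little.

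Split each $Z'_t$ into its prediction from its own past and an innovation $Z_t$. Since $M_0E_s=\hat X_{s+1}-F_0\hat X_s-B_0V_s$, we obtain

$$V_t=\lambda_t(\hat X^{t-1},V^{t-1},\hat X_t)+Z_t,\tag{III.3}$$

with linear maps $\lambda_t$ and independent Gaussian $Z_t$. It remains to approximate (III.3) by separated strategies.

By hypothesis there are vectors $u,v$ with $u^TM_0=0$ and $u^TB_0v=1$. Fix $\varepsilon>0$, and let $[\cdot]$ round each coordinate to $\varepsilon\mathbb Z$. Call a finite list of rounded vectors a *record*. There are countably many records, so there is an injection $\chi$ from records into $[0,\varepsilon)$. Starting from the empty record $r_1$, define

$$V_t'=\lambda_t(r_t,\hat X_t)+Z_t,\qquad r_{t+1}=(r_t,[\hat X_t],[V_t']),\qquad V_t=V_t'+s_tv.$$

Here the entries of $r_t$ stand in for $(\hat X^{t-1},V^{t-1})$, and $s_t\in[0,\varepsilon)$ is the unique number for which

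$$u^T(F_0\hat X_t+B_0V_t)\equiv\chi(r_{t+1})\pmod\varepsilon.$$

Because $u^TM_0=0$, the left side equals $u^T\hat X_{t+1}$. Thus $r_{t+1}$ is a Borel function of $\hat X_{t+1}$. Each $V_t$ is therefore a Borel function of $(\hat X_t,Z_t)$, and the strategy is separated.

Drive this strategy and (III.3) by the same $(E^n,Z^n)$. By induction, their inputs, estimates and outputs differ by at most a deterministic constant times $\varepsilon$. So the cost constraint holds for small $\varepsilon$, and the law of $(Z^n,Y^n)$ converges weakly to its law under (III.3) as $\varepsilon\downarrow0$. Mutual information is lower semicontinuous under weak convergence [17]. Hence $C_n^{sep}\ge C_n^\circ$. ∎

## IV. Asymptotic Loss of Separated Strategies

We now treat the opposite range condition. Note that $F_c=F_0-M_0C_0$, and put $B_c=B_0-M_0D_0$.

**Assumptions IV.1.**

(1) $\operatorname{range}B\subseteq\operatorname{range}M$.

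(2) $F_c$ has no eigenvalue on the unit circle, and $(F_c,B_c)$ is stabilizable.

Let $w$ be the unit delay. A *stable filter* is a real rational matrix with no poles in $|w|\le1$. Filters act from zero initial conditions. The symbol $\int$ denotes the average over $|w|=1$, and $\langle\Lambda,\Lambda'\rangle=\int\operatorname{tr}\Lambda\Lambda'^*$. Constants $c,c'>0$ depend only on the system and may change from line to line. Define

$$\mathcal S=w(I-wF_0)^{-1}M_0,\qquad\mathcal B=w(I-wF_0)^{-1}B_0,$$

$$\mathcal H=I+C_0\mathcal S,\qquad\mathcal G=D_0+C_0\mathcal B.$$

Then (III.1) reads $\hat X=\mathcal SE+\mathcal BV$ and $Y=\mathcal HE+\mathcal GV$. Since $\det\mathcal H=\det(I-wF_c)/\det(I-wF_0)$, the filter $\mathcal H$ is invertible on the circle. Set

$$\mathcal T\triangleq\mathcal H^{-1}\mathcal G=D_0+wC_0(I-wF_c)^{-1}B_c,$$

$$g\triangleq\max_{|w|=1}\sigma_{\max}(\mathcal T(w))^2,\qquad R_0\triangleq\int\log|\det\mathcal H|.$$

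For a stable filter $\Lambda$ with $\Lambda(0)=0$ and a continuous spectral density $\Omega\succeq0$, define

$$\begin{aligned}
\mathcal R(\Lambda,\Omega)&\triangleq\tfrac12\int\log\det\big((\mathcal H+\mathcal G\Lambda)(\mathcal H+\mathcal G\Lambda)^*+\mathcal G\Omega\mathcal G^*\big)\\
&=R_0+\tfrac12\int\log\det\big(I+\mathcal T\Lambda+\Lambda^*\mathcal T^*+\mathcal T(\Lambda\Lambda^*+\Omega)\mathcal T^*\big).
\end{aligned}\tag{IV.1}$$

*Step #1. Reduction to spectra.*

**Lemma IV.1.** (Spectral bounds) *Suppose Assumptions IV.1(2) hold.*

*(a) For any admissible strategy of horizon $n$, put*

$$\Lambda\triangleq\frac1n\sum_{t=1}^n\Lambda_t,\qquad\Lambda_t(w)\triangleq\sum_{k=1}^{t-1}\mathbb E\{V_tE_{t-k}^T\}\,w^k.\tag{IV.2}$$

*There is $\Omega\succeq0$ with $\|\Lambda\|^2+\int\operatorname{tr}\Omega\le\rho$ and $I(U;Y^n)\le n\mathcal R(\Lambda,\Omega)$.*

*(b) Let $\Lambda,\Upsilon,\Upsilon^{-1}$ be stable filters with $\Lambda(0)=0$. Let $V=\Lambda E+\Upsilon Z$, where $Z$ is standard white Gaussian noise independent of $E$. Then $\|V_t\|^2\le\|\Lambda\|^2+\|\Upsilon\|^2$, and $I(Z^n;Y^n)/n\to\mathcal R(\Lambda,\Upsilon\Upsilon^*)$.*

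*Proof.* See Section VI-A. ∎

By scaling $\Upsilon$ down in (b), a rate of at least $\mathcal R(\Lambda,0)$ is reached whenever $\|\Lambda\|^2<\rho$.

*Step #2. Weakly separated strategies are nearly static gains.* Define the finite-dimensional space

$$\mathcal L\triangleq\{\Gamma\mathcal S:\Gamma\in\mathbb R^{n_a\times n_x}\}.$$

The filter (IV.2) can have norm of order $\sqrt\rho$. The next lemma shows that, for weakly separated strategies, its component outside $\mathcal L$ is only of order $\rho$. The reason is that the input must be spent twice: once to write the past into a noisy estimate, and again to act on what was written.

**Lemma IV.2.** (Short memory) *Suppose Assumptions IV.1(1) hold, $\rho>0$ and $n\ge1/\rho$. For every admissible weakly separated strategy, the filter (IV.2) satisfies*

$$\operatorname{dist}(\Lambda,\mathcal L)\le c\rho.$$

*Proof.* Write $B_0=M_0K$ and $\hat X_t=S_t+\tilde S_t$, where $S=\mathcal SE$ and $\tilde S=\mathcal BV$. Both parts lie in the reachable subspace $\mathcal X$ of $(F_0,M_0)$. Put $m=n_x$, and choose matrices $K_1,\dots,K_m$ with

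$$\sum_{k=1}^mF_0^{k-1}M_0K_kx=F_0^mx\qquad\text{for all }x\in\mathcal X.$$

Fix $t$ with $m<t\le n$. Define a shift $e=(e_1,\dots,e_{t-1})$ by

$$e_{t-k}=KV_{t-k}+K_k\tilde S_{t-m}\quad(1\le k\le m),\qquad e_s=0\quad(s<t-m).$$

Let $E'=E^{t-1}+e$ and $\delta_t=\|e\|$. Regarding $S_t$ as a linear function of $E^{t-1}$, we have

$$S_t(E')=S_t+F_0^m\tilde S_{t-m}+\sum_{k=1}^mF_0^{k-1}B_0V_{t-k}=\hat X_t.$$

Each $e_s$ is a function of $(U,E^{s-1})$. By induction it is also a function of $U$ and $E'_1,\dots,E'_{s-1}$. The chain rule for relative entropy therefore gives

$$\mathrm{KL}(\mathbf P_{U,E'}\,\|\,\mathbf P_{U,E^{t-1}})=\delta_t^2/2.\tag{IV.3}$$

Stability of $F_0$ gives $\sum_t\delta_t^2\le cn\rho$.

Write the projection of $V_t$ on the linear functions of $E^{t-1}$ as $\Gamma_tS_t+r_t$, with $r_t$ uncorrelated with $S_t$. We claim that

$$\|r_t\|\le2\delta_t\|V_t\|.\tag{IV.4}$$

Suppose $r_t\ne0$. Then $\zeta\triangleq r_t/\|r_t\|$ is a linear function of $E^{t-1}$ with Frobenius norm one. It is independent of $(U,S_t)$, and its covariance is at most $I$. Put $\zeta'=\zeta(E')$, so that $\|\zeta'-\zeta\|\le\delta_t$.

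Apply the map $(u,x)\mapsto(u,S_t(x),\zeta(x))$ to both laws in (IV.3). The first becomes $\mathbf P_{U,\hat X_t,\zeta'}$, and the second becomes $\mathbf P_{U,S_t}\otimes\mathbf P_\zeta$. Data processing and the chain rule yield

$$\mathbb E\,\mathrm{KL}(\mathbf P_{\zeta'|U,\hat X_t}\,\|\,\mathbf P_\zeta)\le\delta_t^2/2.$$

A law $\pi$ with mean $\mu$ satisfies

$$\mathrm{KL}(\pi\|\mathbf P_\zeta)\ge|\mu|^2-\log\mathbb E\,e^{\mu^T\zeta}\ge|\mu|^2/2$$

by the variational formula for relative entropy. Hence $\|\mathbb E\{\zeta'|U,\hat X_t\}\|\le\delta_t$. Since $V_t$ is a function of $(U,\hat X_t)$,

$$\|r_t\|=\mathbb E\,V_t^T\zeta=\mathbb E\big\{V_t^T\,\mathbb E\{\zeta'|U,\hat X_t\}\big\}+\mathbb E\,V_t^T(\zeta-\zeta')\le2\delta_t\|V_t\|.$$

This proves (IV.4).

The covariance of $S_t$ dominates that of $S_{m+1}$, which is positive definite on $\mathcal X$. Taking $\Gamma_t$ to vanish on $\mathcal X^\perp$, we get $|\Gamma_t|\le c\|V_t\|$. The coefficients of $\Lambda_t$ are those of $\Gamma_tS_t+r_t$, and the coefficients of $\mathcal S$ decay geometrically. So, for some $q\in(0,1)$,

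$$\|\Lambda_t-\Gamma_t\mathcal S\|\le(2\delta_t+cq^t)\|V_t\|.$$

This also holds for $t\le m$, with $\Gamma_t=0$ and $\delta_t=0$. Averaging over $t$ and applying Cauchy–Schwarz gives $\operatorname{dist}(\Lambda,\mathcal L)\le c\rho+c\sqrt{\rho/n}$, and $n\ge1/\rho$ completes the proof. ∎

*Step #3. Unstable compensators.* Let $\Lambda^\circ$ be the part of the Fourier series of $\mathcal T^*$ containing the strictly positive powers of $w$. Let $a=\|\Lambda^\circ\|$, and let $b$ be the norm of the orthogonal projection of $\Lambda^\circ$ on $\mathcal L$. Applying $\log\det X\le\operatorname{tr}(X-I)$ in (IV.1), every pair in Lemma IV.1(a) satisfies

$$\mathcal R(\Lambda,\Omega)\le R_0+\langle\Lambda,\Lambda^\circ\rangle+g\rho/2.\tag{IV.5}$$

**Theorem IV.1.** (Loss for an unstable compensator) *Suppose Assumptions IV.1 hold and $(F_c,B_c,C_0)$ is controllable and observable. Suppose $F_c$ has an eigenvalue $\alpha$ with $|\alpha|>1$ such that $1/\alpha$ is not an eigenvalue of $F_0$. Then $a>b$ and*

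$$\Delta(\rho)=(a-b)\sqrt\rho+O(\rho)\qquad\text{as }\rho\downarrow0.$$

*The same expansion holds with $C_n^{sep}$ in place of $C_n^{ws}$.*

*Proof.* On the circle, $\mathcal T^*=D_0^T+B_c^T(wI-F_c^T)^{-1}C_0^T$. By minimality, this rational function has a pole at $\alpha$. By partial fractions, $\Lambda^\circ$ is a stable filter that retains this pole. No element of $\mathcal L$ has a pole at $\alpha$, so $a>b$.

For the upper bounds use (IV.5). Every admissible strategy has $\langle\Lambda,\Lambda^\circ\rangle\le a\sqrt\rho$. For a weakly separated one with $n\ge1/\rho$, Lemma IV.2 gives

$$\langle\Lambda,\Lambda^\circ\rangle\le b\|\Lambda\|+a\operatorname{dist}(\Lambda,\mathcal L)\le b\sqrt\rho+c\rho.$$

For the lower bounds, note that for uniformly small $\Lambda$,

$$\mathcal R(\Lambda,0)=R_0+\int\log|\det(I+\mathcal T\Lambda)|=R_0+\langle\Lambda,\Lambda^\circ\rangle+O\big(\max_{|w|=1}|\Lambda|^2\big).$$

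Taking $\Lambda=s\Lambda^\circ$ with $s\uparrow\sqrt\rho/a$ gives the unrestricted rate $R_0+a\sqrt\rho-O(\rho)$.

Now let $\Gamma\mathcal S$ be the projection of $\Lambda^\circ$ on $\mathcal L$. For small $s,\tau>0$, the separated strategy $V_t=s\Gamma\hat X_t+\tau Z_t$ has the form in Lemma IV.1(b), with

$$\Upsilon=\tau(I-s\Gamma\mathcal B)^{-1},\qquad\Lambda=s(I-s\Gamma\mathcal B)^{-1}\Gamma\mathcal S=s\Gamma\mathcal S+O(s^2).$$

Thus $\|\Lambda\|=sb+O(s^2)$ and $\langle\Lambda,\Lambda^\circ\rangle=sb^2+O(s^2)$. If $b>0$, take $s=\sqrt\rho/b-c\rho$ with $c$ large enough that $\|\Lambda\|^2<\rho$. If $b=0$, take $s=0$. For small $\tau$, the strategy is admissible and has rate at least $R_0+b\sqrt\rho-O(\rho)$. Subtracting the two expansions proves the theorem. ∎

*Step #4. Stable compensators.* Let $N=\mathcal T^*\mathcal T$ and suppose $g>0$. The water-filling spectrum $\Omega_\rho$ is obtained by applying $x\mapsto(1/\nu-1/x)_+$, with $0\mapsto0$, to the eigenvalues of $N$. The level $\nu\in(0,g)$ is fixed by $\int\operatorname{tr}\Omega_\rho=\rho$. Put

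$$\Phi\triangleq I+\mathcal T\Omega_\rho\mathcal T^*,\qquad R_{wf}(\rho)\triangleq\tfrac12\int\log\det\Phi,\qquad d(\rho)\triangleq\tfrac12g\rho-R_{wf}(\rho).$$

**Theorem IV.2.** (Loss for a stable compensator) *Suppose $\operatorname{range}B\subseteq\operatorname{range}M$, the matrix $F_c$ is stable, and $\sigma_{\max}(\mathcal T(w))$ is not constant on the circle. Then $d(\rho)>0$ for small $\rho>0$, and*

$$\Delta(\rho)=(1+o(1))\,d(\rho)\qquad\text{as }\rho\downarrow0.$$

*If $g-\sigma_{\max}(\mathcal T(e^{i\theta}))^2\asymp(\theta-\theta_0)^2$ near each maximizer $\theta_0$, then $\Delta(\rho)\asymp\rho^{5/3}$.*

*Proof.* Here Assumptions IV.1 hold, $\mathcal T$ is a stable filter, $R_0=0$ and $\Lambda^\circ=0$.

(i) *Size of $d$.* The real-analytic function $\det(gI-N)$ is not identically zero on the circle. So $gI-N\succ0$ except at finitely many points. As $\rho\downarrow0$, we have $\nu\uparrow g$ and $\Omega_\rho\to0$ uniformly, and the measure $\beta$ of $\{\Omega_\rho\ne0\}$ tends to zero.

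Let $g_j$ and $\omega_j$ be corresponding eigenvalues of $N$ and $\Omega_\rho$. Since $\nu<g_j\le g$ whenever $\omega_j>0$, for small $\rho$ we have

$$d(\rho)\ge\tfrac12\int\sum_j\big(g_j\omega_j-\log(1+g_j\omega_j)\big)\ge c'\|\Omega_\rho\|^2>0.$$

Cauchy–Schwarz gives $\rho\le\sqrt{n_a\beta}\,\|\Omega_\rho\|$. Therefore

$$\rho^2+\rho\|\Omega_\rho\|=o(d(\rho)).\tag{IV.6}$$

(ii) *The unrestricted rate is $g\rho/2-O(\rho^2)$.* The upper bound $g\rho/2$ is (IV.5). For the lower bound, let $\theta_0$ be a maximizer and put $z=\sqrt{1-\eta}\,e^{i\theta_0}$ for small $\eta>0$. Choose unit vectors with $\mathcal T(z)v=\sigma u$, where $\sigma=\sigma_{\max}(\mathcal T(z))=\sqrt g+O(\eta)$. The function

$$k_z(w)=\frac{\eta w}{z(1-\bar zw)}$$

satisfies $k_z(z)=1$ and $\|k_z\|^2=\eta/(1-\eta)$.

If $z$ is real, take $u,v$ real, and set $\Lambda=-k_zvu^T/\sigma$ and $m=1$. Otherwise set $\Lambda=k_zT+k_{\bar z}\bar T$ and $m=2$, where the constant matrix $T$ solves

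$$T+k_{\bar z}(z)\bar T=-vu^*/\sigma.$$

In this case $k_{\bar z}(z)=O(\eta)$ and $\langle k_z,k_{\bar z}\rangle=O(\eta^2)$. So $T$ exists and $|T|=1/\sigma+O(\eta)$.

In both cases $\Lambda$ is a stable filter, $\Lambda(0)=0$, and $\|\Lambda\|^2=m\eta/g+O(\eta^2)$. Moreover $(I+\mathcal T(z)\Lambda(z))u=0$. Thus $\det(I+\mathcal T\Lambda)$ equals one at the origin and vanishes at $z$ and $\bar z$. Jensen's formula gives

$$\mathcal R(\Lambda,0)\ge m\log(1/|z|)\ge m\eta/2.$$

Taking $\eta=g\rho/m-c\rho^2$ with $c$ large makes $\|\Lambda\|^2<\rho$ and proves the claim.

(iii) *The weakly separated rate is $R_{wf}(\rho)+o(d(\rho))$.* Strategies $V=\Upsilon Z$ are weakly separated. By Fejér's theorem and spectral factorization, $\Omega_\rho$ is a uniform limit of spectra $\Upsilon\Upsilon^*$ with $\Upsilon^{\pm1}$ stable and $\|\Upsilon\|^2\le\rho$. Lemma IV.1(b) gives the lower bound $R_{wf}(\rho)$.

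For the upper bound, let $J=(\nu I-N)_+$. Then $J\Omega_\rho=0$ and

$$\mathcal T^*\Phi^{-1}\mathcal T=N(I+\Omega_\rho N)^{-1}=\nu I-J.$$

Bound $\log\det$ in (IV.1) by its tangent at $\Phi$. For every pair in Lemma IV.1(a),

$$\begin{aligned}
2\big(\mathcal R(\Lambda,\Omega)-R_{wf}(\rho)\big)&\le2\operatorname{Re}\int\operatorname{tr}\Phi^{-1}\mathcal T\Lambda+\int\operatorname{tr}(\nu I-J)(\Lambda\Lambda^*+\Omega-\Omega_\rho)\\
&\le2\operatorname{Re}\int\operatorname{tr}\Phi^{-1}\mathcal T\Lambda-\|J^{1/2}\Lambda\|^2.
\end{aligned}\tag{IV.7}$$

For a weakly separated strategy with $n\ge1/\rho$, Lemma IV.2 gives $\Lambda=\Lambda'+\Lambda''$, where $\Lambda'\in\mathcal L$ and $\|\Lambda''\|\le c\rho$. We bound the two terms of (IV.7) in turn.

Causality gives $\int\operatorname{tr}\mathcal T\Lambda=0$, and $|\Phi^{-1}-I|\le c|\Omega_\rho|$. On the finite-dimensional space $\mathcal L$, the uniform and $L^2$ norms are equivalent. So the first term is at most

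$$c\int|\Omega_\rho|\,|\Lambda|\le c\rho\|\Lambda'\|+c\rho\|\Omega_\rho\|.$$

Next, $J\to gI-N$ uniformly, and $\|(gI-N)^{1/2}\,\cdot\,\|$ is a norm on $\mathcal L$. For small $\rho$ it follows that

$$\|J^{1/2}\Lambda\|^2\ge\tfrac12\|J^{1/2}\Lambda'\|^2-g\|\Lambda''\|^2\ge c'\|\Lambda'\|^2-c\rho^2.$$

Maximizing over $\|\Lambda'\|$ shows that (IV.7) is at most $c(\rho^2+\rho\|\Omega_\rho\|)$. By (IV.6), this is $o(d(\rho))$.

Parts (ii) and (iii), with (IV.6), give $\Delta=(1+o(1))d$. For quadratic peaks, $\rho\asymp(g-\nu)^{3/2}$ and $\|\Omega_\rho\|^2\asymp(g-\nu)^{5/2}$. The inequality $\log(x/\nu)\ge1-\nu/x$ gives $d(\rho)\le(g-\nu)\rho/2$. Together with (i), this yields $d(\rho)\asymp\rho^{5/3}$. ∎

*Step #5. The dichotomy.*

**Theorem IV.3.** (Outputs versus states) *Fix $n_x,n_a,n_y\ge1$. For almost every steady-state LQG-POSS of these dimensions, the following hold.*

*(a) If $n_y<n_x$, then $C_n^{sep}=C_{FB,n}$ for all $n$ and all $\rho\ge0$.*

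*(b) If $n_y\ge n_x$, then Theorem IV.1 or Theorem IV.2 applies. In particular, there is $\rho_0>0$ such that*

$$\liminf_{n\to\infty}\frac{C_{FB,n}-C_n^{sep}}n\ \ge\ \liminf_{n\to\infty}\frac{C_{FB,n}-C_n^{ws}}n\ >\ 0\qquad\text{for }0<\rho<\rho_0.$$

*Proof.* See Section VI-B. ∎

**Remark IV.1.** (Examples)

(a) Take the scalar system $F=3$, $B=C=Q=R=1$, $D=0$, $K_W=I$. Then $F_0\approx0.297$ and $F_c\approx-2.407$. Theorem IV.1 applies, with

$$\frac ba=\frac{\sqrt{(1-F_0^2)(1-F_c^{-2})}}{|1-F_0/F_c|}\approx0.77.$$

(b) The proof of Theorem IV.2 uses only (III.1), (III.2) and the stability of $F_0$. It therefore covers the power-constrained scalar Gaussian channel whose noise is a nonwhite, stable and stably invertible ARMA filter of white noise, started at rest. There $B=0$, so the information state is insufficient at low power, whatever the order of the noise.

**Remark IV.2.** (The restriction to small $\rho$ is needed for $C_n^{ws}$) Consider scalar systems with $|F_c|<1$ and $\mathcal T=(D_0+\gamma w)/(1-F_cw)$, where $|D_0|<|\gamma|$. They form a nonempty open set, which contains the systems with $F=K_{xy}=D=0$ and $CB\ne0$. For large $\rho$ we have $\Phi=N/\nu$, so

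$$\Phi^{-1}\mathcal T=\nu\,\frac{w-F_c}{D_0w+\gamma}$$

is a stable filter. The first term of (IV.7) then vanishes for every strategy, and $\Delta(\rho)=0$.

## V. Conclusion

For almost every steady-state LQG-POSS, the sufficiency of the information state for signalling is decided by comparing the numbers of outputs and states. With fewer outputs, the estimate has a noiseless direction that can hold the memory of the second filter, although our construction requires unlimited precision. With at least as many outputs, no nonlinear use of the estimate can replace that filter near the minimum cost. We have not determined the full set of costs at which a loss occurs, nor the exact order of $C_{FB,n}-C_n^{sep}$ for stable compensators.

## VI. Appendix

### A. Proof of Lemma IV.1

We use three standard facts.

- A real rational spectral density that is continuous and positive definite on the circle equals $\Xi\Xi^*$, where $\Xi^{\pm1}$ are stable filters [16].
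- The block Toeplitz covariance matrices $T_n$ of such a density satisfy $\frac1n\log\det T_n\to\int\log\det\Xi\Xi^*$ [18].
- A stable filter with full row rank throughout $|w|\le1$ has a stable right inverse [19].

(a) Set $E_t=0$ and $V_t=0$ for $t>n$, and run (III.1) for all $t\ge1$. Let $\mathsf E(w)=\sum_tE_tw^t$, and define $\mathsf V,\mathsf Y$ likewise. On the circle,

$$\mathsf Y=\mathcal H\mathsf E+\mathcal G\mathsf V,\qquad\mathbb E\,\mathsf E\mathsf E^*=nI,\qquad\mathbb E\,\mathsf V\mathsf E^*=n\Lambda.$$

The last identity holds because $V_t$ is independent of $E_s$ for $s\ge t$. The Schur complement $\Omega\triangleq\frac1n\mathbb E\,\mathsf V\mathsf V^*-\Lambda\Lambda^*$ is positive semidefinite, and Parseval's identity gives the budget. Moreover, $\frac1n\mathbb E\,\mathsf Y\mathsf Y^*$ is the matrix in the first line of (IV.1).

Factor $\frac1n\mathbb E\,\mathsf Y\mathsf Y^*+\epsilon I=\Xi\Xi^*$, and let $Y'=\Xi^{-1}Y$. By Parseval's identity, $\sum_{t\le n}\|Y'_t\|^2\le n\,n_y$. Hence $H(Y'^n)\le H(E^n)$. The map from $Y'^n$ to $Y^n$ is block triangular with diagonal blocks $\Xi(0)$, so

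$$H(Y^n)-H(E^n)\le n\log|\det\Xi(0)|=\frac n2\int\log\det\Xi\Xi^*.$$

Letting $\epsilon\downarrow0$ proves (a).

(b) The cost bound is immediate. We show that $[\mathcal H\ \ \mathcal G]$ has full row rank for $|w|\le1$. Suppose $u^*\mathcal H(w)=0$ and $u^*\mathcal G(w)=0$, and put $x^*=wu^*C_0(I-wF_0)^{-1}$. Then $u^*=-x^*M_0$, and consequently

$$x^*B_c=0,\qquad x^*(I-wF_c)=0.$$

Stabilizability forces $x=0$, so $u=0$.

The filter from $(E,Z)$ to $Y$ is

$$\mathcal K=[\mathcal H\ \ \mathcal G]\begin{bmatrix}I&0\\\Lambda&\Upsilon\end{bmatrix}.$$

It also has full row rank on the closed disc, and hence has a stable right inverse. Its lower triangular sections $\mathcal K_n$ therefore have uniformly bounded right inverses. Thus $\operatorname{cov}(Y^n)=\mathcal K_n\mathcal K_n^T$ is bounded below by a positive multiple of $I$, uniformly in $n$.

The Toeplitz matrix of $\mathcal K\mathcal K^*$ equals $\mathcal K_n\mathcal K_n^T+\Pi_n$, where $\Pi_n\succeq0$ is the contribution of white inputs before time one. Stability bounds $\operatorname{tr}\Pi_n$ uniformly in $n$. The two log-determinants therefore differ by $O(1)$, and (III.2) gives the limit. ∎

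### B. Proof of Theorem IV.3

The set $\Theta$ is connected. Indeed, shrinking $F$ to zero preserves stabilizability and detectability, and the slice $F=0$ is convex.

The solutions $\Sigma$ and $P$ are real-analytic on $\Theta$ by the implicit function theorem. It applies because the linearization of each Riccati equation at its stabilizing solution is $X\mapsto X-GXG^T$ with $G$ stable.

A real-analytic function on $\Theta$ that is nonzero at one point is nonzero almost everywhere. Each property below is the nonvanishing of such a function: a sum of squared minors, a determinant, or a resultant with denominators cleared. It therefore suffices to give one system for each property.

1. *$M$ has full rank, and $\operatorname{rank}[M\ \ B]>n_y$ if $n_y<n_x$.* At $F=0$ we have $M=K_{xy}K_I^{-1}$. Here $K_{xy}$ can be any small matrix, and $B$ is free.

2. *$\det(I-F_c\otimes F_c)\det(I-F_c\otimes F_0)\ne0$.* At $F=0$ and $K_{xy}=0$, we have $F_c=0$.

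3. *$(F_c,B_c)$ is controllable.* Take $C=0$, $K_{xy}=0$, and a stable $F$ with $(F,B)$ controllable. Then $M=0$, and the pair is $(F-BL,B\Psi^{-1/2})$.

4. *$(F_c,C_0)$ is observable.* Take $B=0$ and a stable $F$ with $(F,C)$ observable. Then $L=0$, and the pair is $(F-MC,K_I^{-1/2}C)$.

5. *$\mathcal T(1)$ and $\mathcal T(-1)$ share none of their $\min(n_a,n_y)$ singular values.* Take $F=0$, $K_{xy}=0$ and $Q=K_{xx}=I$. Choose small $B,C$ such that every entry of $CB$ equals $\epsilon>0$, and put $R=I-B^TB$ and $K_{yy}=I-CC^T$. Then $\mathcal T(\pm1)=D\pm CB$. If $D$ is rectangular diagonal with distinct positive diagonal entries, the singular values are $D_{jj}\pm\epsilon+O(\epsilon^2)$. These are distinct for small $\epsilon$.

Now take a system with all five properties. If $n_y<n_x$, property 1 gives both hypotheses of Theorem III.1, which proves (a).

If $n_y\ge n_x$, then $M$ is onto, so $\operatorname{range}B\subseteq\operatorname{range}M$. Since $F_c$ is real, property 2 excludes eigenvalues of $F_c$ on the unit circle. It also ensures that no eigenvalue of $F_c$ is the reciprocal of an eigenvalue of $F_0$. If $F_c$ is unstable, properties 3 and 4 supply the remaining hypotheses of Theorem IV.1. If $F_c$ is stable, property 5 supplies the remaining hypothesis of Theorem IV.2. This proves (b). ∎
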